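# The Price of Independent Priors in Adversarial Online Learning: from Gaussian to Tilted Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In full-information online learning, Thompson sampling with a prior that is independent across time is a follow-the-perturbed-leader algorithm. We show that no such prior is minimax optimal for the reward classes standard in Bayesian optimization, and we determine how much dependence is needed. Consider the unit ball of a Matérn or squared exponential RKHS on $[0,1]^d$ with length scale $\sqrt d$. Among priors whose posterior stays within $I$ nats of a fixed law, the optimal regret is
$$\Theta\Big(\min\Big\{T,\ \sqrt T\,\Big(1+\frac{d}{1+I}\Big)^{1/4}\Big\}\Big).$$
The lower bound allows arbitrary stochastic processes as perturbations. It is attained by exact Thompson sampling with a Gaussian process prior tilted by its own maximum. Suitably tuned, this prior is within a factor of six of minimax for every kernel with continuous sample paths. We also find the sharp worst-case trade-off over symmetric games with $N$ actions, and a learnable game in which every follow-the-perturbed-leader algorithm has linear regret.

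## 1 Introduction

In online learning, a learner repeatedly picks an action $x_t\in X$ while an adversary picks a reward function $y_t\in Y$. When $X$ is large, the distributions prescribed by classical algorithms are hard to represent. *Follow-the-perturbed-leader* (FTPL) avoids representing them: it adds a random function to the past rewards and maximizes the sum (Kalai and Vempala, 2005).

Building on Gravin et al. (2016), Terenin and Negrea (2025) give a Bayesian recipe for choosing this random function. The learner puts a prior on the adversary's future rewards, modeled on an adversary that certifies a regret lower bound, and runs Thompson sampling. They analyze Gaussian process priors that are IID across time, for finitely many experts and for Lipschitz rewards. They close by asking how other smoothness classes should be matched with Gaussian processes or their generalizations. We study the question beneath this program:

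> *Does every learnable reward class admit a minimax-optimal prior that is independent across time? If not, how much must the posterior depend on the data, and which prior achieves this?*

To answer it, we:

1. Measure dependence by *capacity*: the Kullback–Leibler radius of the set of posteriors over the future reward sum. Independent priors have capacity zero.
2. Introduce *tilted Gaussian process priors*. With these, exact Thompson sampling is minimax optimal against the unit ball of a reproducing kernel Hilbert space (RKHS), up to a universal constant (Theorem 4).
3. Prove a lower bound that holds for all perturbations of a given capacity, with no assumption of linearity, Gaussianity or stationarity (Theorem 7).
4. Determine the optimal regret at every capacity for the standard isotropic kernels (Theorem 8). IID Gaussian process priors are optimal among independent priors, yet lose a factor $d^{1/4}$. Removing this factor takes $\Theta(d)$ nats.
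5. Show that, over symmetric games with $N$ actions and long horizons, the largest possible ratio to minimax regret is $\Theta(\sqrt{1+\log N/(1+I)})$ (Theorem 9). With infinitely many actions, every strategy of finite capacity can fail to learn (Corollary 10).

Perturbation and regularization are two ways of smoothing a maximum (Abernethy et al., 2014). Regularization is nearly universal in symmetric games (Srebro et al., 2011). Hofbauer and Sandholm (2002) show that some regularized choice rules have no exact representation by perturbations, but this does not separate the achievable regrets.

The FTPL lower bounds we know of restrict the noise. Cohen and Hazan (2015) treat linear perturbations with IID coordinates. Negrea et al. (2027) treat isotropic Gaussian ones, and show that anisotropy can help. Hazan and Koren (2016) bound the running time of algorithms with an optimization oracle. Our lower bounds allow every perturbation law and unlimited computation. The factor $d^{1/4}$ is familiar from upper bounds for Gaussian smoothing (Duchi et al., 2012; Kotłowski and Warmuth, 2015), and our bound for untilted priors is that standard argument.

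Tilting a prior by its maximum appears, with the opposite sign and for the purpose of exploration, in feel-good Thompson sampling (Zhang, 2022). Our potential is the Cole–Hopf or local-entropy smoothing (Chaudhari et al., 2018), and our posterior has the form of the regularized exponential mechanism (Gopi et al., 2022). The lower bound uses the change-of-measure technique of Russo and Zou (2016) and Xu and Raginsky (2017).

## 2 Perturbed Leaders in General Action Spaces

Let $X$ be compact and metrizable. Let $Y\subseteq C(X)$ be bounded, convex and *symmetric*, meaning $Y=-Y$. Write $y_{s:t}=\sum_{i=s}^t y_i$ and $\langle y,p\rangle=\int y\,dp$. Let $x^*_f$ be a maximizer of $f$, selected by a fixed measurable rule.

A strategy $p$ chooses a distribution $p_t$ on $X$ as a measurable function of $y_1,\dots,y_{t-1}$. Its worst-case regret and the minimax regret are
$$R(p)=\sup_{y_1,\dots,y_T\in Y}\Big[\max_x y_{1:T}(x)-\sum_{t=1}^T\langle y_t,p_t\rangle\Big],\qquad V_T=\inf_p R(p).$$
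Let $D=\sup_{y\in Y}(\max y-\min y)$, and assume $D>0$. Every strategy satisfies
$$D\sqrt{T/8}\le V_T\le R(p)\le DT. \tag{1}$$
For the first inequality, take $y_t=\epsilon_t y$ with independent uniform signs, and use $\mathbb E|\sum_t\epsilon_t|\ge\sqrt{T/2}$.

Given a prior on sequences $\gamma_1,\dots,\gamma_T\in C(X)$, *Thompson sampling* draws $g_t$ from the conditional law of $\gamma_{t:T}$ given $\gamma_1=y_1,\dots,\gamma_{t-1}=y_{t-1}$. It then maximizes $y_{1:t-1}+g_t$. As in Terenin and Negrea (2025), the prior need not be supported on $Y$. Our lower bounds apply to the following class.

**Definition 1 (Capacity).** A *perturbed-leader strategy* draws $g_t\sim Q_t(\cdot\mid y_1,\dots,y_{t-1})$ in $C(X)$ and plays a maximizer of $y_{1:t-1}+g_t$. It has *capacity at most $I$* if there are fixed laws $P_1,\dots,P_T$ such that
$$\mathrm{KL}\big(Q_t(\cdot\mid y_1,\dots,y_{t-1})\,\|\,P_t\big)\le I$$
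for all $t$ and all histories in $Y^{t-1}$. Let $V_T(I)$ be the infimum of $R(p)$ over such strategies.

Capacity zero covers every prior that is independent across time, and FTPL with any predetermined sequence of perturbation laws. On a finite set this includes exponential weights, which uses Gumbel noise. Selecting or mixing among $J$ fixed laws in a data-dependent way has capacity at most $\log J$: take $P_t$ to be their average. This covers hyperparameter learning over a grid of size $J$.

## 3 Regret and Capacity of Thompson Sampling

Proofs are given in the appendices.

### 3.1 Upper Bounds via Tilted Gaussian Process Priors

Let $k$ be a continuous kernel such that $\mathrm{GP}(0,k)$ has continuous sample paths. Let $Y$ be the unit ball of its RKHS $H$. Then $D=\sup_{x,x'}\|k(\cdot,x)-k(\cdot,x')\|_H$. Fix $x_0\in X$ and define
$$M(f)=\max_x f(x)-f(x_0),\qquad w=\mathbb E_{\gamma\sim\mathrm{GP}(0,k)}\max_x\gamma(x).$$

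**Definition 2 (Tilted Gaussian process prior).** Let $\alpha\ge0$ and $v_1>\dots>v_T>v_{T+1}=0$. The *tilted prior* has density proportional to $\exp(-\alpha M(\gamma_{1:T}))$ with respect to the law of independent $\gamma_t\sim\mathrm{GP}(0,(v_t-v_{t+1})k)$.

This prior downweights sequences in which some action finishes far ahead. Put $P_t=\mathrm{GP}(0,v_tk)$. By Bayes' rule, when $y_{1:t-1}=f$, the posterior of the future sum is
$$Q_t^f(dg)\propto e^{-\alpha M(f+g)}P_t(dg).$$
Thompson sampling plays $p_t^f$, the law of $x^*_{f+g}$ under $Q_t^f$. We analyze it through the potential
$$\Phi_t(f)=-\frac1\alpha\log\mathbb E_{g\sim P_t}e^{-\alpha M(f+g)},$$
read as $\mathbb E_{g\sim P_t}M(f+g)$ when $\alpha=0$. Write $\bar y=y-y(x_0)$.

**Proposition 3.** *For all $f\in C(X)$, $y\in Y$ and $t\le T$, we have $\mathrm{KL}(Q^f_t\|P_t)\le\alpha^2D^2v_t/2$ and*
$$\Phi_t(f+y)-\Phi_t(f)-\langle\bar y,p_t^f\rangle\le\begin{cases}D/(4\sqrt{v_t}),&\alpha=0,\\[2pt] 1/(2\alpha v_t),&\alpha>0.\end{cases}$$

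Without the tilt, stability comes from a large variance, which costs $w\sqrt{v_1}$ in regret. The tilt gives a second source of stability, whose cost does not involve $w$.

**Theorem 4.** *Let $Y$ be the unit ball of $H$.*

*(a) The IID prior $\gamma_t\sim\mathrm{GP}(0,\frac{D}{2w}k)$ gives $R(p)\le\sqrt{2DwT}$.*

*(b) For $I>0$, set*
$$v=\frac{TD}{w\sqrt{2I}+DI},\qquad v_t=v\sqrt{\frac{T-t+1}{T}},\qquad\alpha=\frac1D\sqrt{\frac{2I}{v}}.$$
*Thompson sampling with the tilted prior has capacity at most $I$ and satisfies*
$$R(p)\le\sqrt{2TD\big(D+w\sqrt{2/I}\big)}.$$
*In particular, $I=2w^2/D^2$ gives $R(p)\le2D\sqrt T\le4\sqrt2\,V_T$.*

### 3.2 Lower Bounds via Concentration of Measure

The adversary will hide a two-expert game at a random location in $X$.

**Definition 5.** An exchangeable random pair $(a,b)\in Y^2$ is *$(\delta,\lambda,K)$-hard*, for $\delta,\lambda,K>0$, if the following hold.

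1. There is a random distribution $\nu$ on $X$, defined jointly with the pair, such that $\langle a,\nu\rangle=\langle b,\nu\rangle$ and
$$h:=\mathbb E\langle a,\nu\rangle\ \ge\ \rho+2\delta,\qquad\text{where }\rho:=\mathbb E\max_x\min\{a(x),b(x)\}.$$
2. Every $F$ that is 1-Lipschitz for the metric $\|a-a'\|_\infty+\|b-b'\|_\infty$ satisfies
$$\log\mathbb E\exp\big(\lambda|F(a,b)-\mathbb EF(a,b)|\big)\le K.$$

The first condition says that hedging between $a$ and $b$ requires randomization. The second prevents a perturbation that knows little about the pair from supplying it.

**Lemma 6.** *Let $(a,b)$ be $(\delta,\lambda,K)$-hard. Let $g$ be a random function whose conditional law given $(a,b)$ has divergence at most $I$ from a fixed law $P$. Let $0<m\le n$ and $0\le u\le n$. If $x$ maximizes $ua+(u-m)b+g$, then*
$$\mathbb E\,b(x)\le\rho+\frac{2n(I+K)}{m\lambda}.$$

The idea is that exchanging $a$ and $b$ hardly changes the perturbed maximum, by concentration. If the maximizer favored the trailing function $b$, the exchange would increase the maximum by an amount proportional to $m$.

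The learner therefore follows the leader whenever the lead reaches $m$. The adversary lets the lead perform a random walk, and rewards the trailing function each time this happens.

**Theorem 7.** *Suppose $Y$ has a $(\delta,\lambda,K)$-hard pair, and let $\Lambda=\frac{\delta\lambda}{2(I+K)}$. If $\Lambda\ge1$ and $T\ge6$, then*
$$V_T(I)\ge\frac{\delta}{34}\min\{T,\sqrt{\Lambda T}\}.$$

## 4 Examples

### 4.1 Experts in $[0,1]^d$ with a Kernel Adversary

Let $k(x,x')=\phi(\|x-x'\|/\kappa)$, where
$$\phi(r)=\int e^{-sr^2}\mu(ds),\qquad 1-\phi(r)=O(r^\eta)\ \text{ as }r\to0,\tag{2}$$
for a probability measure $\mu$ on $(0,\infty)$ and some $\eta>0$. This includes the squared exponential, rational quadratic and all Matérn kernels.

**Theorem 8.** *Let $X=[0,1]^d$ and $0<\kappa\le\sqrt d$, and let $Y$ be the unit ball of the RKHS of $k$. Then $V_T=\Theta(\sqrt T)$, and for all $d,T\ge1$ and $I\ge0$,*
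$$c\min\Big\{T,\sqrt T\Big(1+\frac{d}{1+I}\Big)^{1/4}\Big\}\le V_T(I)\le C\min\Big\{T,\sqrt T\Big(1+\frac{d\log(1+\sqrt d/\kappa)}{1+I}\Big)^{1/4}\Big\}.$$
*All constants depend only on $\phi$. The upper bound is attained by Thompson sampling with a prior from Theorem 4.*

The two sides match when $\kappa$ is of order $\sqrt d$, the scaling recommended for high-dimensional Bayesian optimization by Hvarfner et al. (2024). In that regime, for $T\ge\sqrt d$:

- The best regret of any independent prior is $\Theta(d^{1/4}\sqrt T)$, and a Gaussian process attains it.
- Capacity of order $d$ is necessary and sufficient for the minimax rate as $d\to\infty$.
- A finite mixture of independent priors needs $e^{\Omega(d)}$ components to reach that rate.

### 4.2 Finitely Many Experts

Beyond Hilbert spaces, the price of low capacity can be larger.

**Theorem 9.** *Let $X=[N]$ with $N\ge2$, and put*
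$$\Pi(N,T,I)=\min\Big\{\sqrt T,\ \sqrt{1+\frac{\log N}{1+I}}\Big\}.$$
*There are universal constants $c,C>0$ such that:*

*(a) Every bounded convex symmetric $Y$ satisfies $V_T(I)\le C\,\Pi(N,T,I)\,V_T$.*

*(b) For every $N$ there is such a class $Y\subseteq[-1,1]^N$ for which, simultaneously for all $T$ and $I$,*
$$c\sqrt T\le V_T\le C\sqrt T\qquad\text{and}\qquad V_T(I)\ge c\,\Pi(N,T,I)\,V_T.$$

The class in (b) is generated by tent functions on an expander of large girth. Its minimax regret does not grow with $N$. Yet every FTPL algorithm has regret $\Omega(\min\{T,\sqrt{T\log N}\})$, the rate for completely unstructured rewards.

### 4.3 A Learnable Game Beyond the Reach of Perturbations

**Corollary 10.** *Let $X$ be the unit ball of $\ell^2$ with the weak topology. Let $Y$ be the unit ball of the RKHS of $k(x,x')=\langle x,x'\rangle^3$. Then $V_T\le2\sqrt T$, while $V_T(I)\ge T/544$ for every $T$ and every finite $I$.*

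## 5 Discussion

In all our lower-bound examples, the IID adversary $y_t=\epsilon_ty$ is equalizing and certifies the minimax rate. It is therefore strong in the sense of Terenin and Negrea (2025). Thus the existence of a strong IID adversary does not ensure that any independent prior is optimal, or even has sublinear regret. For kernel adversaries, tilting the Gaussian process repairs this with the least possible order of capacity.

Three limitations remain. The bounds in Theorem 8 differ by the fourth root of a logarithm at short length scales. The strategy in Theorem 9(a) shows that our lower bound is sharp, but it is not derived from an explicit prior. Finally, we prove no running-time guarantee for the tilted posterior. It is log-concave, and a subgradient of its negative log-density relative to the Gaussian costs one optimization call, so standard sampling methods are natural candidates.

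## Appendix A. Regret Bounds for Tilted Gaussian Priors

We use two standard facts about $P=\mathrm{GP}(0,vk)$ (Bogachev, 1998).

- *Cameron–Martin.* For $y\in H$, the law of $g+sy$ has $P$-density $\exp(s\xi-s^2\|y\|_H^2/(2v))$, where $\xi=\xi(g)$ is centered Gaussian with variance $\|y\|_H^2/v$.
- *Log-Sobolev.* If $dQ/dP\propto e^{-U}$ and $|U(g+y)-U(g)|\le\beta\|y\|_H$ for all $y\in H$, then $\mathrm{KL}(Q\|P)\le\beta^2v/2$.

**Proof of Proposition 3.** For $y\in H$ we have $|M(f+y)-M(f)|\le\|\bar y\|_\infty\le D\|y\|_H$. The log-Sobolev inequality gives the divergence bound.

For the second claim, evaluating at $x^*_{f+g}$ shows that, for all real $s$,
$$M(f+g+sy)\ge M(f+g)+s\,\bar y(x^*_{f+g}).\tag{3}$$

Suppose $\alpha>0$. By Cameron–Martin,
$$\varphi(s):=\Phi_t(f+sy)-\frac{s^2\|y\|_H^2}{2\alpha v_t}=-\frac1\alpha\log\mathbb E_{P_t}e^{-\alpha M(f+g)+s\xi}.$$
Since $M\ge0$, the expectation is finite for every $s$. Logarithmic moment generating functions are convex, so $\varphi$ is smooth and concave. By (3),
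$$\Phi_t(f+sy)\ge\Phi_t(f)-\frac1\alpha\log\mathbb E_{x\sim p_t^f}e^{-\alpha s\bar y(x)}.$$
Both sides are differentiable in $s$ and agree at $s=0$, so their derivatives agree there. Hence $\varphi'(0)=\langle\bar y,p_t^f\rangle$. The claim follows from $\varphi(1)\le\varphi(0)+\varphi'(0)$ and $\|y\|_H\le1$.

Suppose $\alpha=0$. By (3), the convex function $s\mapsto\Phi_t(f+sy)$ has subgradient $\langle\bar y,p_t^{f+sy}\rangle$ at $s$. The quantity to be bounded therefore equals
$$\int_0^1\langle y,p_t^{f+sy}-p_t^f\rangle\,ds.$$
By Cameron–Martin and Pinsker's inequality, the laws of $g+sy$ and $g$ are within $s/(2\sqrt{v_t})$ in total variation. The same holds for $p_t^{f+sy}$ and $p_t^f$. The integrand is thus at most $Ds/(2\sqrt{v_t})$, which proves the claim. ∎

**Proof of Theorem 4.** We first compare consecutive potentials. Write a draw from $P_t$ as $g'+\gamma$, with independent $g'\sim P_{t+1}$ and $\gamma\sim\mathrm{GP}(0,(v_t-v_{t+1})k)$. Then
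$$M(f+g'+\gamma)\ge M(f+g')+\bar\gamma(x^*_{f+g'}).$$
Given $g'$, the last term is centered Gaussian with variance at most $(v_t-v_{t+1})D^2$. Taking its exponential moment, or its mean if $\alpha=0$, gives
$$\Phi_{t+1}(f)-\Phi_t(f)\le\tfrac12\alpha D^2(v_t-v_{t+1}).$$

Next, $\Phi_{T+1}=M$, and Jensen's inequality gives $\Phi_1(0)\le w\sqrt{v_1}$. The regret on a sequence is $M(y_{1:T})-\sum_t\langle\bar y_t,p_t\rangle$. By telescoping, it is at most
$$w\sqrt{v_1}+\frac{\alpha D^2v_1}{2}+\sum_{t=1}^T\Big[\Phi_t(y_{1:t})-\Phi_t(y_{1:t-1})-\langle\bar y_t,p_t\rangle\Big].\tag{4}$$
We apply Proposition 3 and $\sum_{j\le T}j^{-1/2}\le2\sqrt T$.

For (a), take $\alpha=0$ and $v_t=\sigma^2(T-t+1)$. Then (4) is at most $\sigma w\sqrt T+D\sqrt T/(2\sigma)$. This equals $\sqrt{2DwT}$ at $\sigma^2=D/(2w)$.

For (b), the capacity is at most $\alpha^2D^2v/2=I$. Since $\sum_t1/v_t\le2T/v$, expression (4) is at most
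$$w\sqrt v+\frac{\alpha D^2v}{2}+\frac{T}{\alpha v}=\sqrt v\,\big(w+D\sqrt{I/2}\big)+\frac{TD}{\sqrt{2Iv}}.$$
The stated $v$ makes the two terms equal and gives the bound. The comparison with $V_T$ follows from (1). ∎

## Appendix B. Lower Bounds for General Perturbations

**Proof of Lemma 6.** Define
$$F_g(a,b)=\max_{x'}\big[ua(x')+(u-m)b(x')+g(x')\big].$$
Since $|u|,|u-m|\le n$, the function $F_g/n$ is 1-Lipschitz for each fixed $g$. Let $\pi$ be the law of $(a,b)$, and put $\bar F_g=\int F_g\,d\pi$.

The joint law of $((a,b),g)$ has divergence at most $I$ from $\pi\otimes P$. The Donsker–Varadhan inequality gives
$$\frac\lambda n\,\mathbb E|F_g(a,b)-\bar F_g|\le I+\log\mathbb E_{\pi\otimes P}\,e^{\lambda|F_g(a,b)-\bar F_g|/n}\le I+K.$$
Because $\pi$ is exchangeable, the same argument applies to $F_g(b,a)$, with the same centering. Hence
$$\mathbb E|F_g(b,a)-F_g(a,b)|\le2n(I+K)/\lambda.$$

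Evaluating the objective that defines $F_g(b,a)$ at $x$ gives
$$F_g(b,a)\ge F_g(a,b)+m\,(b(x)-a(x)).$$
Therefore
$$b(x)=\min\{a(x),b(x)\}+(b(x)-a(x))_+\le\min\{a(x),b(x)\}+\frac{|F_g(b,a)-F_g(a,b)|}{m}.$$
Taking expectations proves the lemma. ∎

**Proof of Theorem 7.** Define the positive integers
$$j=\lfloor\min\{\Lambda,T/6\}\rfloor,\qquad m=\big\lfloor\sqrt{T/(6j)}\big\rfloor,\qquad n=jm.$$
They satisfy $m\le n\le\Lambda m$ and $6mn\le T$. Since $j\ge\min\{\Lambda,T\}/12$, also
$$n\ge\tfrac12\sqrt{jT/6}\ge\tfrac1{17}\min\{T,\sqrt{\Lambda T}\}.\tag{5}$$

*The adversary.* Draw $(a,b,\nu)$ and, independently, uniform signs $\epsilon_1,\epsilon_2,\dots$. Maintain integers $W$ and $J$, both initially zero. While $J<n$, play as follows in round $t$.

- If $|W|<m$, play $\epsilon_t(a-b)/2$ and add $\epsilon_t$ to $W$.
- If $W=m$, play $b$, decrease $W$ by one and increase $J$ by one.
- If $W=-m$, play $a$, and increase both $W$ and $J$ by one.

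Once $J=n$, play zero. Call rounds of the last two kinds *reflections*. All rewards lie in $Y$, the reflection times depend only on the signs, and the cumulative reward always equals
$$\frac{J+W}{2}\,a+\frac{J-W}{2}\,b.$$

*Regret per round.* The regret is at least $\sum_t(\langle y_t,\nu\rangle-\langle y_t,p_t\rangle)$. Rounds of the first kind contribute zero in expectation, because $\epsilon_t$ is independent of the pair, of $\nu$ and of the earlier signs.

Now condition on all the signs, and consider a reflection with $W=m$. The history is a fixed function of $(a,b)$, so the law of $g_t$ given $(a,b)$ has divergence at most $I$ from $P_t$. Apply Lemma 6 with $u=(J+m)/2\le n$. The learner's expected reward is at most
$$\rho+\frac{n\delta}{m\Lambda}\le\rho+\delta\le h-\delta,$$
while $\nu$ earns $h$ in expectation. The case $W=-m$ follows by exchangeability. Each reflection thus contributes at least $\delta$.

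*Number of reflections.* A simple random walk started at $i$ takes $m^2-i^2$ steps in expectation to reach $\pm m$. The expected time to complete $n$ reflections is therefore
$$m^2+1+2m(n-1)\le3mn\le T/2.$$
By Markov's inequality, all $n$ occur by round $T$ with probability at least $1/2$. The expected regret is at least $\delta n/2$, and hence so is $R(p)$. Now apply (5). ∎

## Appendix C. Regret Bounds for the Examples

### C.1 Isotropic Kernels

**Proof of Theorem 8.** Constants in this proof depend only on $\phi$. We have $D\le\sqrt2$. Taking $y=k(\cdot,0)$ and comparing opposite corners gives $D\ge1-\phi(1)>0$. So $V_T=\Theta(\sqrt T)$ will follow from (1) and Theorem 4.

*Upper bound.* By (2), the canonical metric of $\mathrm{GP}(0,k)$ is at most $C(\|x-x'\|/\kappa)^{\eta/2}$. The cube can be covered by $(1+\sqrt d/r)^d$ Euclidean balls of radius $r$. Dudley's theorem gives sample continuity and
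$$w\le C\int_0^2\sqrt{d\log\Big(1+\frac{C\sqrt d}{\kappa\,\varepsilon^{2/\eta}}\Big)}\,d\varepsilon\le C'\sqrt{d\log(1+\sqrt d/\kappa)}.$$
Apply Theorem 4(a) if $I<1$ and Theorem 4(b) otherwise, together with (1).

*Lower bound.* Center the cube and divide the coordinates by $\kappa$. Now $k(x,x')=\phi(\|x-x'\|)$, and $X$ contains $[-\frac1{2\sqrt d},\frac1{2\sqrt d}]^d$. Choose $0<s_0\le s_1$ with $\mu([s_0,s_1])>0$, and set
$$\psi(r)=\int_{[s_0,s_1]}e^{-sr^2}\mu(ds),\qquad y_z(x)=\psi(\|x-z\|)\quad(z\in\mathbb R^d).$$
The function $\psi$ is positive, decreasing and $\sqrt{s_1}$-Lipschitz.

The kernel defined by $\phi-\psi$ is positive semidefinite on $\mathbb R^d$. By the inclusion and restriction theorems of Aronszajn (1950), $\|y_z\|_H\le\sqrt{\psi(0)}\le1$. Thus $y_z\in Y$ even when $z\notin X$.

Fix $A$ so large that $s_0(A\sqrt{2/\pi}-\frac14)\ge\log8$. Draw $z\sim\mathcal N(0,\frac{A^2}{d}\mathrm{Id})$, and let $(a,b)=(y_z,y_{-z})$. This pair is exchangeable. Let $\nu$ be uniform on $\pm x_z$, where $x_z=\operatorname{sign}(z)/(2\sqrt d)\in X$. Then
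$$\langle a,\nu\rangle=\langle b,\nu\rangle\ge\tfrac12\psi(\|x_z-z\|).$$
For every $x$, one of $\|x-z\|$ and $\|x+z\|$ is at least $\|z\|$. Hence $\min\{a(x),b(x)\}\le\psi(\|z\|)$.

As $d\to\infty$, the law of large numbers gives, in probability, $\|z\|\to A$ and
$$\|x_z-z\|^2=\|z\|^2+\frac14-\frac{\|z\|_1}{\sqrt d}\ \to\ \tilde A^2:=A^2+\frac14-A\sqrt{2/\pi}.$$
By the choice of $A$, we have $\psi(\tilde A)\ge e^{s_0(A^2-\tilde A^2)}\psi(A)\ge8\psi(A)$. Bounded convergence gives $\liminf_d(h-\rho)\ge3\psi(A)$, uniformly in $\kappa$. So the first condition of Definition 5 holds with $\delta=\psi(A)$ for all $d\ge d_0(\phi)$.

If $F$ is 1-Lipschitz, then $z\mapsto F(y_z,y_{-z})$ is $2\sqrt{s_1}$-Lipschitz. With $\varsigma=2A\sqrt{s_1/d}$, Gaussian concentration (Ledoux, 2001) gives
$$\log\mathbb Ee^{\lambda|F-\mathbb EF|}\le K:=\log2+\lambda^2\varsigma^2/2.$$
Take $\lambda=\sqrt{1+I}/\varsigma$. Then $I+K\le2(1+I)$, so $\Lambda\ge c\sqrt{d/(1+I)}$.

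Theorem 7 now proves the lower bound when $d\ge d_0$, $\Lambda\ge1$ and $T\ge6$. In the remaining cases the claimed bound is of order $\sqrt T$, and follows from (1). ∎

### C.2 Finite Games

Define the sequential Rademacher complexity
$$\mathfrak R_n=\sup\mathbb E\max_xS_n(x),\qquad S_n=\sum_{i\le n}\epsilon_iy_i.$$
The supremum is over *trees*, meaning choices of $y_i\in Y$ as functions of $\epsilon_1,\dots,\epsilon_{i-1}$. The sequence $\mathfrak R_n$ is nondecreasing and subadditive. Playing $\epsilon_ty_t$ shows that $\mathfrak R_T\le V_T$, and Rakhlin et al. (2015) prove $V_T\le2\mathfrak R_T$. We also need
$$\mathfrak R_n\le2\sqrt{n/T}\;\mathfrak R_T\qquad(1\le n\le T).\tag{6}$$

This follows from the block argument of Ben-David et al. (2009). Repeat each node of a depth-$n$ tree for $j=\lfloor T/n\rfloor$ rounds. Descend according to the sign of the block's sum of signs, using its first sign in case of a tie. These directions are independent uniform signs, independent of the absolute block sums. Conditioning on them and applying Jensen's inequality gives $\mathfrak R_T\ge\sqrt{j/2}\,\mathfrak R_n$, which implies (6).

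**Proof of Theorem 9(a).** By (1), every strategy has regret at most $\sqrt{8T}\,V_T$. Exponential weights has capacity zero and regret at most $D\sqrt{T\log(N)/2}\le2\sqrt{\log N}\,V_T$. It remains to treat $I\ge1$ with $B:=1+\log(N)/I\le T$.

Put $n=\lceil T/B\rceil$ and $s=2\mathfrak R_n/I$. Let $\tau$ be geometric on $\{0,1,\dots\}$ with mean $n$, independent of the signs. In the spirit of the relaxations of Rakhlin et al. (2012), define
$$L(f)=s\log\sum_xe^{f(x)/s},\qquad\Psi(f)=\sup_{\text{trees}}\mathbb E\,L(f+S_\tau).$$
Since $\mathbb E\,\mathfrak R_\tau\le\mathbb E\lceil\tau/n\rceil\,\mathfrak R_n\le2\mathfrak R_n$, we have
$$L\le\Psi\le L+2\mathfrak R_n.\tag{7}$$
The function $\Psi$ is convex and monotone, and commutes with adding constants. Its subgradients are therefore probability vectors. At cumulative reward $f$, play the least-norm subgradient $p$ of $\Psi$ at $f$.

*Regret.* Consider trees whose root is $y$. Memorylessness of $\tau$ gives
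$$\Psi(f)\ge\frac{L(f)}{n+1}+\frac{n}{n+1}\cdot\frac{\Psi(f+y)+\Psi(f-y)}2.$$
Combine this with (7) and $\Psi(f-y)\ge\Psi(f)-\langle y,p\rangle$ to obtain
$$\Psi(f+y)\le\Psi(f)+\langle y,p\rangle+4\mathfrak R_n/n.$$
By telescoping, (6), and $T/B\le n\le\min\{T,2T/B\}$, the regret is at most
$$s\log N+2\mathfrak R_n+\frac{4T\mathfrak R_n}{n}\le6B\,\mathfrak R_n\le12\sqrt{2B}\;V_T.$$

*Capacity.* Let $\pi_f(x)\propto e^{f(x)/s}$. The variational formula for the divergence, the subgradient inequality and (7) give
$$s\,\mathrm{KL}(p\|\pi_f)=\sup_{f'}\big[\langle f'-f,p\rangle-L(f')+L(f)\big]\le2\mathfrak R_n=sI.$$
Let $P$ be the law of a vector of IID Gumbel variables of scale $s$. Under $P$, the point $x^*_{f+g}$ has law $\pi_f$. Define
$$Q(dg)=\frac{p(x^*_{f+g})}{\pi_f(x^*_{f+g})}\,P(dg).$$
Under $Q$ the maximizer has law $p$, and $\mathrm{KL}(Q\|P)=\mathrm{KL}(p\|\pi_f)\le I$. ∎

**Proof of Theorem 9(b).** For bounded $N$, take $Y=[-1,1]^N$. For large $N$, Lubotzky et al. (1988) provide a connected 6-regular graph with at most $N$ vertices, second-largest adjacency eigenvalue at most $2\sqrt5$, and girth greater than $8r$, for an integer $r\ge\max\{1,c\log N\}$. For each vertex $z$, define
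$$y_z(x)=\big(1-\operatorname{dist}(x,z)/r\big)_+.$$
Pad the action set to size $N$ with actions whose reward is always zero. Let $Y$ be the convex hull of the functions $\pm y_z$. Then $1\le D\le2$.

*A hard pair.* Let $z,z'$ be independent uniform vertices. Put $(a,b)=(y_z,y_{z'})$, and let $\nu$ give mass $1/2$ to each of $z$ and $z'$. Then $\langle a,\nu\rangle=\langle b,\nu\rangle\ge1/2$. Balls of radius $3r$ are trees, so comparing ball sizes gives
$$\rho\le\mathbb P(\operatorname{dist}(z,z')<2r)\le5^{-(r+1)}\le1/25.$$
We may therefore take $\delta=1/5$.

If $F$ is 1-Lipschitz, then $F(y_z,y_{z'})$ is $1/r$-Lipschitz on the Cartesian square of the graph, whose spectral gap is bounded below. A spectral gap implies exponential concentration of Lipschitz functions (Alon and Milman, 1985; Ledoux, 2001, Chapter 3). This gives $\log\mathbb Ee^{cr|F-\mathbb EF|}\le C$, and hence $\Lambda\ge c\log(N)/(1+I)$. Theorem 7, supplemented by (1) when $\Lambda<1$ or $T<6$, yields
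$$V_T(I)\ge c\,\Pi(N,T,I)\sqrt T.$$

*The minimax regret.* It remains to show $\mathfrak R_T\le C\sqrt T$. In the backward recursion for $\mathfrak R_T$, the objective at each node is convex and even in $y$. It therefore suffices to consider trees labeled by the functions $y_z$. We bound the sequential fat-shattering dimension of the class $\{z\mapsto y_z(x):x\in X\}$.

Fix $\varepsilon\in(0,1]$ and put $e=\lceil\varepsilon r/2\rceil$. For an action $x$ and a sequence $z_1,\dots,z_\ell$, consider the following predictor.

1. Predict zero before the first time $t_0$ with $y_{z_{t_0}}(x)>0$. At that time, set $o=z_{t_0}$ and $\theta=e\lfloor\operatorname{dist}(o,x)/e\rfloor$.
2. At each time $t\ge t_0$ with $\operatorname{dist}(o,z_t)<2r$, repeat the following as long as the geodesics from $o$ to $x$ and from $o$ to $z_t$ share at least $e$ edges: move $o$ by $e$ edges towards $z_t$, and subtract $e$ from $\theta$.
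3. At each time $t\ge t_0$, after any moves, predict $\big(1-(\theta+\operatorname{dist}(o,z_t))/r\big)_+$.

Throughout, $\operatorname{dist}(o,x)<r$ and $0\le\operatorname{dist}(o,x)-\theta\le e-1$. If $\operatorname{dist}(o,z_t)\ge2r$, both the prediction and $y_{z_t}(x)$ vanish. Otherwise, after the moves, the two geodesics share $i\le e-1$ edges, and the girth condition gives
$$\operatorname{dist}(x,z_t)=\operatorname{dist}(o,x)+\operatorname{dist}(o,z_t)-2i.$$
The prediction error is thus at most $2(e-1)/r<\varepsilon$.

Each move brings $o$ closer to $x$ by $e$, so there are at most $2/\varepsilon$ moves. Given $t_0$, the initial value of $\theta$ and the list of move times, the predictions can be computed online without knowing $x$. On sequences where an instruction cannot be carried out, define the prediction arbitrarily. There are at most $(1+2/\varepsilon)(\ell+1)^{1+2/\varepsilon}$ such descriptions.

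Suppose a tree of depth $\ell$ is shattered with margin $\varepsilon$. At the node where two branches split, the actions realizing them have values at least $2\varepsilon$ apart. The two branches therefore need different descriptions. Hence
$$2^\ell\le(1+2/\varepsilon)(\ell+1)^{1+2/\varepsilon},$$
which gives $\mathrm{fat}_\varepsilon\le C\varepsilon^{-1}\log(2/\varepsilon)$.

For a $[0,1]$-valued class, the chaining and fractional covering bounds of Block et al. (2021) give
$$\mathfrak R_T\le C\sqrt T\Big(1+\int_0^1\sqrt{\mathrm{fat}_\varepsilon\,\log(2/\varepsilon)}\;d\varepsilon\Big).$$
Here the integral is bounded by a universal constant. So $V_T\le C\sqrt T$, and (1) gives the matching lower bound. ∎

### C.3 The Infinite-dimensional Game

**Proof of Corollary 10.** The space $X$ is compact and metrizable. Each $y\in Y$ has the form $y(x)=\langle A,x^{\otimes3}\rangle$ for a tensor $A$ of Hilbert–Schmidt norm at most one. It is a uniform limit of polynomials in finitely many coordinates, so it is weakly continuous.

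The mean embeddings $\int x^{\otimes3}dp$ form a weakly compact convex subset of a Hilbert unit ball. Online gradient descent on this set (Zinkevich, 2003) gives $V_T\le2\sqrt T$.

For the lower bound, let $z,z'$ be independent and uniform on the unit sphere of the first $d$ coordinates. Put $a=\langle\cdot,z\rangle^3$ and $b=\langle\cdot,z'\rangle^3$, and let $\nu$ give mass $1/2$ to each of $z$ and $z'$. Then $\langle a,\nu\rangle=\langle b,\nu\rangle$ and $h=1/2$. Since $\min\{\langle x,z\rangle,\langle x,z'\rangle\}\le\|z+z'\|/2$,
$$\rho\le\mathbb E\big(\|z+z'\|/2\big)^3\to2^{-3/2}<3/8\qquad(d\to\infty).$$
We may therefore take $\delta=1/16$ for large $d$.

The map $(z,z')\mapsto(a,b)$ is Lipschitz with a constant independent of $d$. Concentration on the sphere (Ledoux, 2001) gives the second condition of Definition 5 with $\lambda=\sqrt d$ and a universal $K$. For fixed $T$ and $I$, choose $d$ so large that $\Lambda\ge T$. Theorem 7 gives $V_T(I)\ge T/544$ for $T\ge6$, and (1) covers $T<6$. ∎
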